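\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\Y}{\mathbb Y}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\diag}{diag}

\title{Estimating Influence in the Random Graph-based Autoregressive Model\\
on an Arbitrary Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random graph-based autoregressive model of Wu and Leng (2023) separates social
influence from latent homophily. Their central limit theorem for the influence and
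momentum parameters needs a connected, rapidly mixing network without influential
nodes. On a dense network with $N$ nodes it also needs $T\gg N^3$ time points. We
remove all these restrictions. For every undirected network with degrees $n_i$ and
every $T\ge2$, an adjusted likelihood estimator is minimax rate optimal, and
asymptotically normal after studentization, as soon as $T\sum_i1/n_i\to\infty$. If this
condition fails, no estimator of influence is uniformly consistent. The result covers
short panels dominated by hubs, where the information remains random in the limit.
Outside that regime, one Newton step attains the exact local minimax bound under
Gaussian errors.
\end{abstract}
\noindent{\bf Key Words:} {\it Dominant units; Fixed effects; Homophily; Mixed
normality; Social influence.}

\section{Introduction}
Linked individuals may behave alike because they influence one another, or because
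the traits that brought them together also drive their behaviour. Repeated
observations on a network make it possible to tell these mechanisms apart. This paper
determines how much data is needed to do so in a basic autoregressive model.

Let $A$ be the adjacency matrix of a simple undirected graph on $N$ nodes with at
least one edge, and let $n_i$ be the degree of node $i$. Put $W_{ij}=A_{ij}/n_i$, with
a zero row for an isolated node. We observe $A$ and $\Y_0,\dots,\Y_T\in\R^N$, where
\begin{equation}\label{model}
\Y_t=\mathbf f+G_\theta\Y_{t-1}+\boldsymbol\epsilon_t,\qquad
G_\theta=\alpha I_N+\beta W,\qquad\theta=(\alpha,\beta)^\top.
\end{equation}
Here $\alpha$ measures momentum and $\beta$ measures influence. In the random
graph-based autoregressive model (RGAM) of Wu and Leng (2023), $f_i$ is an unspecified
function of the covariates of node $i$ and of the latent variable that generates its
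links.

Wu and Leng estimate $\theta$ by differencing and instrumenting. Their main result on
$\theta$, Theorem 2, gives asymptotic normality as $\min(N,T)\to\infty$; their
Theorem 1 treats fixed $N$. Theorem 2 requires a connected, non-bipartite graph with a
spectral gap at least inverse polylogarithmic in $N$, no dominant nodes and few nodes
of small degree. The growth condition used in its proof forces $T/\bar n^3\to\infty$,
where $\bar n$ is the harmonic mean degree (Remark \ref{rem:growth}). We show that the
only quantity that needs to grow is
\[
\nu=Th,\qquad\text{where}\qquad h=\sum_{i:\,n_i>0}\frac1{n_i}\in(1,N].
\]

\subsection{Literature review}
Network autoregression was introduced by Zhu et al.\ (2017). McFowland and Shalizi
(2023) and Chang and Paul (2024) adjust for homophily with estimated latent positions,
which requires a model for the network. Li and Lunde (2026) obtain limit theorems for
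averages in a static autoregression on a graphon, but do not estimate influence. In
cross-sectional models, Lee (2004) showed that large degrees can slow the estimation
of peer effects, and Hayes and Levin (2024) expressed this through the Frobenius norm
of $W$. Our $h$ is the square of that norm.

Given the graph, \eqref{model} is a spatial dynamic panel with fixed effects, and
least squares suffers from the bias of Nickell (1981). The correction of Yu, de Jong
and Lee (2008) applies when $N/T^3\to0$. Short panels are treated by Yang (2018),
Kuersteiner and Prucha (2020) and Bai and Chen (2026). The closest to our work is Yang
(2018). Our criterion is the network version of the adjusted likelihood of Lancaster
(2002) and Dhaene and Jochmans (2016), and its gradient is an adjusted score of Yang's
type. We claim no novelty for the criterion. These spatial theories assume bounded
column sums for $W$, and impose identification and nonsingular limiting matrices as
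conditions. For cross-sectional models, Pesaran and Yang (2021) and Lee, Yang and Yu
(2023) allow column sums of order $N^\delta$ for suitable $\delta<1$. A star has
$\delta=1$. We know of no earlier result that covers all graphs.

The usual tools in this area are the central limit theorems for quadratic forms of de
Jong (1987) and Kelejian and Prucha (2001). They need the largest eigenvalue to be
negligible, which fails for a star when $T$ is fixed. Variance mixtures arise as limits
of quadratic forms in Bhattacharya et al.\ (2022) and of Skorohod integrals in Nourdin
and Nualart (2010). From the latter we borrow the idea of deriving a differential
equation for a conditional characteristic function.

\subsection{Contributions}
Theorem \ref{thm:main} gives valid confidence regions for $\theta$ whenever
$\nu\to\infty$, with no other condition on the graph and none on $\mathbf f$. Either of
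$N$ and $T$ may stay fixed. On a dense graph the requirement $T\gg N^3$ becomes
$T\to\infty$, and $T=2$ suffices if $\bar n=o(N)$. Global identification and
nonsingularity are proved rather than assumed. Theorem \ref{thm:lower} shows that the
condition is necessary and that the rates are optimal on every graph. Theorem
\ref{thm:eff} gives the optimal constant under Gaussian errors, unless $T$ is bounded
and hubs dominate. Proposition \ref{prop:iv} shows that the instrumental variable
estimator can be inconsistent within the range of Theorem \ref{thm:main}.

The proofs have three ingredients. An inequality for powers of $W$, valid on every
undirected graph, replaces mixing conditions. A triangular form of $W$ reduces
identification to a scalar inequality. A mixed normal limit theorem handles quadratic
forms whose matrix may have a large norm but has a small square.

\subsection{Notations and organization of the paper}
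We write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|_F$ for the Frobenius
norm, $\|\cdot\|_v$ for the $L^v$ norm of a random variable, and $\dg(K)$ for the
vector of diagonal entries of $K$. For positive definite $K$, $K^{1/2}$ is the lower
triangular Cholesky factor and $K^{-1/2}$ is its inverse. Let
$\Delta\Y_t=\Y_t-\Y_{t-1}$ and
\[
G=G_\theta,\quad W_1=I_N,\quad W_2=W,\quad m=N(T-1),\quad
D=\diag(\sqrt{NT},\sqrt\nu).
\]
Section 2 defines the estimators, Section 3 gives the assumptions, Section 4 states the
results and Section 5 concludes. The proofs are in the Appendix.

\section{Estimation Method}
\subsection{Estimation of $\alpha$ and $\beta$}
For $\vartheta\in\R^2$ let $e_t(\vartheta)=\Y_t-G_\vartheta\Y_{t-1}$, let
$\bar e(\vartheta)$ be its average over $1\le t\le T$, and let
$Q(\vartheta)=\sum_{t=1}^T\|e_t(\vartheta)-\bar e(\vartheta)\|^2$. Define
\begin{equation}\label{crit}
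\ell(\vartheta)=-\frac m2\log Q(\vartheta)+\tr\phi(G_\vartheta),\qquad
\phi(x)=\sum_{k=1}^{T-1}\frac{T-k}{Tk}x^k.
\end{equation}
Let $\hat\theta$ be any maximizer of $\ell$ over
$\Theta=\{|\vartheta_1|+|\vartheta_2|\le1\}$, and put $\hat\sigma^2=Q(\hat\theta)/m$.
No tuning parameter is involved.

We also consider a refinement. Take one Newton step from
$(\hat\theta,\log\hat\sigma)$ on the exact log-likelihood of
$(\Delta\Y_1,\dots,\Delta\Y_T)$ in the stationary Gaussian model. We call the first two
coordinates of the result $\theta^*$.

\subsection{Estimation of the covariance matrix}
Let $X_j\in\R^{NT}$ stack the vectors $W_j(\Y_{t-1}-T^{-1}\sum_{s=1}^T\Y_{s-1})$,
$1\le t\le T$. Let $P_T=I_T-T^{-1}\one\one^\top$, and let $B_T$ be the $T\times T$
matrix with ones just below the diagonal and zeros elsewhere. For $j=1,2$ put
\[
\hat M_j=\sum_{l=0}^{T-2}P_TB_T^{l+1}\otimes W_jG_{\hat\theta}^l,\qquad
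\hat c_j=-\frac{\tr\hat M_j}m,\qquad
\hat g_j=\dg(\hat M_j)+\hat c_j(1-T^{-1})\one.
\]
With $\hat e_t=e_t(\hat\theta)$, estimate the skewness and kurtosis of the errors by
\[
\hat\mu_3=\frac1{m\hat\sigma^3}\sum_{i=1}^N\sum_{t=2}^T
\Delta Y_{i,t-1}\{(\Delta\hat e_{i,t})^2-2\hat\sigma^2\},\qquad
\hat\mu_4=\frac1{2m\hat\sigma^4}\sum_{i=1}^N\sum_{t=2}^T(\Delta\hat e_{i,t})^4-3.
\]
The covariance estimator is $\hat\Omega=\hat J^{-1}\hat V\hat J^{-1}$, where
$\hat J=-\nabla^2\ell(\hat\theta)$ and
\[
\hat V_{jk}=\frac{X_j^\top X_k}{\hat\sigma^2}+\tr(\hat M_j\hat M_k)-2m\hat c_j\hat c_k
+\hat\mu_3\frac{\hat g_j^\top X_k+\hat g_k^\top X_j}{\hat\sigma}
+(\hat\mu_4-3)\hat g_j^\top\hat g_k.
\]

\section{Theoretical Assumptions}
Limits are taken along an arbitrary deterministic sequence of
$(N,T,A,\mathbf f,\theta,\sigma)$ with $T\ge2$ and $\sigma>0$. The results are therefore
uniform in all these quantities.

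\begin{assumption}[Model]\label{as:model}
For a fixed $r\in(0,1)$, $|\alpha|+|\beta|\le r$. The errors are
$\epsilon_{i,t}=\sigma\xi_{i,t}$, where the $\xi_{i,t}$ are i.i.d.\ from a fixed law
with mean $0$, variance $1$, third moment $\mu_3$ and fourth moment $\mu_4<\infty$. The
series is the stationary solution
$\Y_t=(I-G)^{-1}\mathbf f+\sum_{l\ge0}G^l\boldsymbol\epsilon_{t-l}$.
\end{assumption}

\begin{assumption}[Short panels]\label{as:short}
Either $T\to\infty$, or the law of $\xi_{i,t}$ has no atoms.
\end{assumption}

Assumption \ref{as:model} is the setting of Theorems 1 and 2 of Wu and Leng (2023),
and Assumption \ref{as:short} holds automatically there. When $T$ is bounded, it
prevents the response of a hub from being constant with positive probability.

In the RGAM, $(A,\mathbf f)$ is random and independent of the errors. By uniformity,
Theorem \ref{thm:main} then holds both conditionally on $(A,\mathbf f)$, in
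probability, and unconditionally, provided $\nu\to\infty$ in probability. The
dependence between $A$ and $\mathbf f$ is unrestricted.

\section{Asymptotic Results}
\subsection{Asymptotic theory for $\hat\theta$}
\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:model} and \ref{as:short} hold and that
$\nu\to\infty$.
\begin{itemize}
\item[(i)] $\hat\alpha-\alpha=O_p\{(NT)^{-1/2}\}$, $\hat\beta-\beta=O_p(\nu^{-1/2})$
and $\hat\sigma/\sigma=1+O_p\{(NT)^{-1/2}\}$.
\item[(ii)] The matrix $\hat\Omega$ is positive definite with probability tending to
one, and $D\hat\Omega D=O_p(1)$. For any deterministic sequence of nonzero
$w\in\R^2$,
\[
\hat\Omega^{-1/2}(\hat\theta-\theta)\Rightarrow N(0,I_2),\qquad
\frac{w^\top(\hat\theta-\theta)}{(w^\top\hat\Omega w)^{1/2}}\Rightarrow N(0,1).
\]
\item[(iii)] If $T\to\infty$, then
$\Omega^{-1/2}(\hat\theta-\theta)\Rightarrow N(0,I_2)$, where
$(\Omega^{-1})_{jk}=T\tr(W_j\Gamma W_k^\top)$ and
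$\Gamma=\sum_{l\ge0}G^l(G^l)^\top$.
\end{itemize}
\end{theorem}

\begin{Remark}
Studentization is essential in (ii). Take a star, Gaussian errors, $\theta=0$ and fixed
$T$. The matrix $J$ in the proof is then asymptotically diagonal. Both $J_{22}$ and
$V_{22}$ are asymptotically $T^{-1}$ times the centred sum of squares of the hub's
standardized errors at times $0,\dots,T-1$. Hence $\sqrt{N(T-1)}\,\hat\beta$ converges
to Student's $t_{T-1}$.
\end{Remark}

\subsection{Optimality}
The lower bound holds even when it is known that there is no homophily. It therefore
applies within the RGAM, for every graphon.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:model} hold with Gaussian errors, $\sigma=1$ and $\mathbf f=0$.
There is $c=c(r)>0$ such that, for every graph, every $T\ge2$ and every estimator
$(\tilde\alpha,\tilde\beta)$,
\[
\sup_{|\alpha|+|\beta|\le r}\Pr\{|\tilde\alpha-\alpha|\ge c(NT)^{-1/2}\}\ge\frac14,
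\qquad
\sup_{|\alpha|+|\beta|\le r}\Pr\{|\tilde\beta-\beta|\ge c\nu^{-1/2}\}\ge\frac14.
\]
\end{theorem}
Together, Theorems \ref{thm:main} and \ref{thm:lower} show that under Gaussian errors
$\beta$ has a uniformly consistent estimator if and only if $\nu\to\infty$.

For the exact constant, consider the Fisher information for $(\theta,\log\sigma)$ in
$(\Delta\Y_1,\dots,\Delta\Y_T)$. Let $\Omega^*$ be the upper left $2\times2$ block of
its inverse. Let $\mathcal B_K$ be the set of $(\theta',\sigma',\mathbf f')$ with
$\mathbf f'\in\R^N$ and
$\|D(\theta'-\theta)\|+\sqrt{NT}\,|\log(\sigma'/\sigma)|\le K$.

\begin{theorem}\label{thm:eff}
Let Assumption \ref{as:model} hold with Gaussian errors, and suppose that
$T|W|_F/\|W\|\to\infty$.
\begin{itemize}
\item[(i)] $(\Omega^*)^{-1/2}(\theta^*-\theta)\Rightarrow N(0,I_2)$.
\item[(ii)] Let $\mathsf w\ge0$ be a bounded, continuous, symmetric loss with convex
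sublevel sets. Every sequence of estimators $\tilde\theta$ based on
$\Y_0,\dots,\Y_T$ satisfies
\[
\lim_{K\to\infty}\liminf\ \sup_{\mathcal B_K}
E_{\theta',\sigma',\mathbf f'}\,
\mathsf w\{(\Omega^*)^{-1/2}(\tilde\theta-\theta')\}
\ge\int\mathsf w\,dN(0,I_2),
\]
and equality holds for $\theta^*$.
\item[(iii)] If $T\to\infty$, then $D(\hat\theta-\theta^*)=o_p(1)$, so $\hat\theta$
itself is efficient.
\end{itemize}
\end{theorem}
Since $\|W\|\le|W|_F$, the condition of Theorem \ref{thm:eff} holds on every graph when
$T\to\infty$. For fixed $T$ it says that no singular value of $W$ carries a
non-vanishing share of $h$.

\subsection{Comparison with the instrumental variable estimator}
Put $\Z_t=(\Y_{t-1},W\Y_{t-1})$ and $\X_t=(\Delta\Y_t,W\Delta\Y_t)$. The estimator of Wu
and Leng (2023) is
$\hat\theta_{\rm IV}=(\sum_{t=1}^{T-1}\Z_t^\top\X_t)^{-1}
\sum_{t=1}^{T-1}\Z_t^\top\Delta\Y_{t+1}$.

\begin{Remark}\label{rem:growth}
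Let $\sigma=1$, $\Sigma_1=E\Z_t^\top\X_t/N$ and $\Sigma_2=E\X_t^\top\X_t/N$. Their
Assumption 4.1(iii) is
$T(\det\Sigma_1)^2\lambda_{\min}(\Sigma_2)/\lambda_{\max}(\Sigma_2)\to\infty$. By Lemma
\ref{lem:graph}, and since $|\tr W^k|\le h$ for $k\ge1$, all entries of these matrices
other than the $(1,1)$ entries are $O(h/N)$. The $(1,1)$ entries are bounded, and
$(\Sigma_2)_{11}\ge1$. The assumption thus implies $T(h/N)^3=T/\bar n^3\to\infty$. Even
when it holds, their asymptotic covariance at $\theta=0$ is $2D^{-2}$, which is twice
ours.
\end{Remark}

Some growth condition is unavoidable for their estimator.

\begin{proposition}\label{prop:iv}
Let the graph be regular, $\theta=0$, $\mathbf f=\one$, and the errors standard
Gaussian. If $T\to\infty$ and $\nu=o(\sqrt N)$, then $\hat\beta_{\rm IV}$ converges in
law to the standard Cauchy distribution.
\end{proposition}
This applies to the complete graph with $T\to\infty$ and $T=o(\sqrt N)$, which meets
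all their assumptions on the network. In the same setting
$\sqrt T\hat\beta\Rightarrow N(0,1)$.

\section{Conclusion}
The number $T\sum_i1/n_i$ decides whether influence can be estimated in the RGAM, and
at what rate. When it diverges, a single procedure gives valid inference on every
undirected network. Three questions are not settled here. For bounded $T$ with
dominant hubs we obtain the optimal rate but not an optimal constant. Lemma
\ref{lem:graph} uses the symmetry of $A$, so directed networks need another argument.
Finally, we have not revisited the second stage of Wu and Leng (2023), which separates
covariate and latent effects within $\mathbf f$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bai, J. and Chen, J. C. (2026). Fixed-$T$ dynamic spatial panel model with common
shocks. arXiv:2608.22499.

Bhattacharya, B. B., Das, S., Mukherjee, S. and Mukherjee, S. (2022). Fluctuations of
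quadratic chaos. arXiv:2203.02850.

Chang, J. H. and Paul, S. (2024). Embedding network autoregression for time series
analysis and causal peer effect inference. arXiv:2406.05944.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms.
{\it Probab. Theory Related Fields} 75.

Dhaene, G. and Jochmans, K. (2016). Likelihood inference in an autoregression with
fixed effects. {\it Econometric Theory} 32.

Hayes, A. and Levin, K. (2024). Peer effects in the linear-in-means model may be
inestimable even when identified. arXiv:2410.10772.

Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran
$I$ test statistic with applications. {\it J. Econometrics} 104.

Kuersteiner, G. M. and Prucha, I. R. (2020). Dynamic spatial panel models: networks,
common shocks, and sequential exogeneity. {\it Econometrica} 88.

Lancaster, T. (2002). Orthogonal parameters and panel data. {\it Rev. Econ. Stud.} 69.

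Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for
spatial autoregressive models. {\it Econometrica} 72.

Lee, L.-F., Yang, C. and Yu, J. (2023). QML and efficient GMM estimation of spatial
autoregressive models with dominant (popular) units. {\it J. Bus. Econom. Statist.} 41.

Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for
heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

McFowland III, E. and Shalizi, C. R. (2023). Estimating causal peer influence in
homophilous social networks by inferring latent locations.
{\it J. Amer. Statist. Assoc.} 118.

Nickell, S. (1981). Biases in dynamic models with fixed effects. {\it Econometrica} 49.

Nourdin, I. and Nualart, D. (2010). Central limit theorems for multiple Skorokhod
integrals. {\it J. Theoret. Probab.} 23.

Pesaran, M. H. and Yang, C. F. (2021). Estimation and inference in spatial models with
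dominant units. {\it J. Econometrics} 221.

van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical
Processes}. Springer.

Wu, W. and Leng, C. (2023). A random graph-based autoregressive model for networked
time series. arXiv:2309.08488.

Yang, Z. (2018). Unified M-estimation of fixed-effects spatial dynamic models with
short panels. {\it J. Econometrics} 205.

Yu, J., de Jong, R. and Lee, L.-F. (2008). Quasi-maximum likelihood estimators for
spatial dynamic panel data with fixed effects when both $n$ and $T$ are large.
{\it J. Econometrics} 146.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression.
{\it Ann. Statist.} 45.\par}

\appendix
\numberwithin{equation}{section}
\section{Appendix}
\subsection{Notations}
The estimators depend on the responses only through their differences and are scale
equivariant. We therefore take $\mathbf f=0$ and $\sigma=1$. The constants $c,C>0$
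depend only on $r$ and the error law.

Stack all errors up to time $T$ as $\xi=(\xi_t)_{t\le T}$. We often use
\begin{equation}\label{var}
E\xi^\top K\xi=\tr K,\qquad \operatorname{Var}(\xi^\top K\xi)\le C|K|_F^2.
\end{equation}
On sequences indexed by $t\le T$, let $B$ be the lag operator, $(Bx)_t=x_{t-1}$. Let
$P$ and $\bar P$ be $P_T$ and $T^{-1}\one\one^\top$, padded with zeros for $t\le0$. Put
$\Pi=P\otimes I_N$, $\bar\Pi=\bar P\otimes I_N$, $H_j=W_j/D_{jj}$ and
\[
F_j=\sum_{l\ge0}B^{l+1}\otimes H_jG^l,\quad M_j=\Pi F_j,\quad
c_j=-\frac{\tr M_j}m,\quad R_j=M_j+c_j\Pi,\quad g_j=\dg(R_j).
\]
Then $\tr R_j=0$ and $X_j=D_{jj}M_j\xi$. For $u\in\R^2$ write $M_u=u_1M_1+u_2M_2$, and
similarly for other indexed quantities. We have
\begin{equation}\label{Q}
Q(\theta+D^{-1}u)=Q_0-2\xi^\top M_u\xi+\|M_u\xi\|^2,\qquad
Q_0=\|\Pi\xi\|^2=m+O_p(\sqrt m).
\end{equation}

For $|x|<1$ let $L(x)=\sum_{l\ge0}x^lPB^{l+1}$. This matrix maps the errors of a scalar
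autoregression with coefficient $x$ to its centred lagged values. With $b=\phi'$,
direct calculation gives
\begin{equation}\label{bv}
\tr L(x)=-b(x),\qquad v(x):=|L(x)|_F^2=\frac{T-1-2xb(x)}{1-x^2}.
\end{equation}
The function $b$ and its first two derivatives are bounded on compact subsets of
$(-1,1)$, uniformly in $T$.

The matrix $W$ is similar to a symmetric matrix. Its eigenvalues $\lambda_i$ lie in
$[-1,1]$ and sum to zero. By Schur's theorem, $W$ is upper triangular in some real
orthonormal basis. In that basis $\Pi$ is block diagonal with $N$ blocks equal to $P$,
and
\[
M_u=M_u^d+M_u^o.
\]
Here $M_u^o$ is strictly block upper triangular, and $M_u^d$ is block diagonal with
blocks $d_iL(\rho_i)$, where
\[
\rho_i=\alpha+\beta\lambda_i,\qquad
d_i=\frac{u_1}{\sqrt{NT}}+\frac{u_2\lambda_i}{\sqrt\nu}.
\]
We use this basis only to compute traces and norms. With
$\tau=\sum_i\lambda_i^2/h\le1$, define
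\[
\mathcal K(u)=T\sum_id_i^2+\|M_u^o\xi\|^2=u_1^2+\tau u_2^2+\|M_u^o\xi\|^2.
\]
Finally, let $\kappa^2=\|W\|/(T\sqrt h)$, so that $\nu^{-1}\le\kappa^2\le T^{-1}$.

\subsection{Proofs}
\noindent{\bf Proof of Theorem \ref{thm:main}.}
By passing to subsequences, we may assume that $T$ is constant or that $T\to\infty$.

\smallskip\noindent{\bf Step I: rates.}
Let $\vartheta=\theta+D^{-1}u\in\Theta$. The eigenvalues of $G_\vartheta$ are
$a_i=\rho_i+d_i\in[-1,1]$. By \eqref{var} and Lemma \ref{lem:M},
$(m/Q_0)\xi^\top M_j\xi=\tr M_j+O_p(1)$. Let $q$ and $\Phi$ be as in Lemma
\ref{lem:scalar}. Then \eqref{Q} and Lemma \ref{lem:K} give
\[
\frac{Q(\vartheta)}{Q_0}=\bar q+\frac{\|M_u^o\xi\|^2+\varepsilon(u)}m,\qquad
\bar q=\frac1N\sum_iq(a_i,\rho_i),\qquad
|\varepsilon(u)|\le O_p(1)\|u\|+o_p(1)\|u\|^2,
\]
where the stochastic factors do not depend on $u$. On $\Theta$ we have
$\|u\|^2\le8m$. Hence $\sup|\varepsilon(u)|/m=o_p(1)$ and
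$\sup\|M_u^o\xi\|^2/m=O_p(1)$.

Since $c\le\bar q\le C$, for $y\ge0$ and $|z|\le\bar q/2$ we have
$\log(\bar q+y+z)\ge\log\bar q+y/(\bar q+y)-C|z|$. Also
$\log\bar q\ge N^{-1}\sum_i\log q(a_i,\rho_i)$. So there is a random $\omega>0$ with
$1/\omega=O_p(1)$ such that, with probability tending to one, for all
$\vartheta\in\Theta$,
\[
\ell(\theta)-\ell(\vartheta)
\ge\sum_i\Phi(a_i,\rho_i)+\omega\|M_u^o\xi\|^2-C|\varepsilon(u)|
\ge\min(c,\omega)\,\mathcal K(u)-C|\varepsilon(u)|.
\]
The last step is Lemma \ref{lem:scalar}. The left side is nonpositive at
$\hat\theta$, so Lemma \ref{lem:K} yields $\hat u:=D(\hat\theta-\theta)=O_p(1)$. Then
$Q(\hat\theta)=m+O_p(\sqrt m)$ by \eqref{Q}. This proves (i).

\smallskip\noindent{\bf Step II: expansion.}
Regard $\ell$ as a function of $u$. Since $\tr\{H_jb(G)\}=mc_j$, its gradient at zero
is $(m/Q_0)S$, where $S_j=\xi^\top R_j\xi=O_p(1)$. With $e=\Pi\xi-M_u\xi$, its negative
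Hessian has entries
\[
\frac mQ(M_j\xi)^\top M_k\xi-\frac{2m}{Q^2}(e^\top M_j\xi)(e^\top M_k\xi)
-\tr\{H_jH_kb'(G_\vartheta)\}.
\]
Uniformly for bounded $u$, we have $Q/m\to_p1$, $e^\top M_j\xi=-mc_j+O_p(1)$ and
$\max_i|a_i-\rho_i|\to0$. The negative Hessian is therefore $J+o_p(1)$ uniformly for
bounded $u$, where
\[
J_{jk}=(M_j\xi)^\top M_k\xi-2mc_jc_k-\tr\{H_jH_kb'(G)\}.
\]
The last two terms are deterministic and $O(1/T)$. By the Cauchy--Schwarz inequality,
$mc_u^2\le\sum_id_i^2b(\rho_i)^2/(T-1)$. Lemmas \ref{lem:scalar} and \ref{lem:K} now
give
\[
u^\top Ju\ge\sum_id_i^2\Big(v-\frac{2b^2}{T-1}-b'\Big)(\rho_i)
+\|M_u^o\xi\|^2-o_p(1)\|u\|^2\ge c\,\mathcal K(u)-o_p(1)\|u\|^2.
\]
Thus $J^{-1}=O_p(1)$. As $\hat\theta$ is interior with probability tending to one,
\begin{equation}\label{lin}
\hat u=J^{-1}S+o_p(1),\qquad D^{-1}\hat JD^{-1}=J+o_p(1).
\end{equation}

\smallskip\noindent{\bf Step III: the score.}
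By Lemma \ref{lem:M}, Lemma \ref{lem:clt} applies to $R_1,R_2$. Let $Z$, $V^0$ and $V$
be as defined there. From \eqref{var} and $|c_j|\le Cm^{-1/2}$,
\begin{equation}\label{RM}
\begin{gathered}
(R_j\xi)^\top R_k\xi=(M_j\xi)^\top M_k\xi-mc_jc_k+o_p(1),\\
\tr(R_jR_k)=\tr(M_jM_k)-mc_jc_k,\qquad g_j^\top R_k\xi=g_j^\top M_k\xi+o_p(1).
\end{gathered}
\end{equation}
Pass to a subsequence along which $(S,Z)$ converges in law and the deterministic terms
of $J$ converge. In the limit, $J$ and $V$ are functions of $Z$, $J$ is positive
definite, and $S$ is $N(0,V)$ given $Z$. We check that the limit of $V$ is positive
definite.

If $T\to\infty$, Lemma \ref{lem:M} shows that $\|g_j\|$, $mc_j^2$, $\tr(M_jM_k)$ and
$\|M_j\|$ tend to zero. With \eqref{var} this gives
\begin{equation}\label{largeT}
V_{jk}=J_{jk}+o_p(1)=\tr(M_j^\top M_k)+o_p(1)=T\tr(H_j\Gamma H_k^\top)+o_p(1).
\end{equation}
So the limit of $V$ is positive definite, and (iii) follows from \eqref{lin}.

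If $T$ is constant, \eqref{RM}, Lemma \ref{lem:K} and triangularity give
\[
u^\top V^0u=\frac12\sum_i\big|d_i\{L(\rho_i)+L(\rho_i)^\top\}+2c_uP\big|_F^2
+\|M_u^o\xi\|^2+o_p(1)\|u\|^2.
\]
Row $0$ of $L(\rho)$ vanishes, as do row and column $0$ of $P$, while
$L(\rho)_{1,0}-L(\rho)_{2,0}=1-\rho$. The first term is therefore at least
$\frac12(1-r)^2\sum_id_i^2$. Hence
$u^\top V^0u\ge(c/T)\mathcal K(u)-o_p(1)\|u\|^2$. A law without atoms has $\lambda_0>0$
in Lemma \ref{lem:clt}, so the limit of $V$ is again positive definite.

\smallskip\noindent{\bf Step IV: studentization.}
The matrix $\hat M_j/D_{jj}$ is the restriction of $M_j(\hat\theta)$ to times
$1,\dots,T$. Restriction changes neither the diagonal nor $\tr(M_jM_k)$, because all
other rows vanish. By Lemma \ref{lem:M}, $|M_j(\hat\theta)-M_j|_F=o_p(1)$. The plug-in
versions of $\sqrt mc_j$, $g_j$ and $\tr(M_jM_k)$ thus have error $o_p(1)$. With
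\eqref{RM} and Lemma \ref{lem:mom}, we get $D^{-1}\hat VD^{-1}=V+o_p(1)$.

Consequently $(\hat u,D\hat\Omega D)$ converges in law to a pair
$(u_\infty,\Omega_\infty)$ in which $\Omega_\infty$ is positive definite and
$u_\infty$ is $N(0,\Omega_\infty)$ given $\Omega_\infty$. For Cholesky factors,
$\hat\Omega^{-1/2}(\hat\theta-\theta)=(D\hat\Omega D)^{-1/2}\hat u$, which gives the
first limit in (ii). For the second, pass to a further subsequence along which
$D^{-1}w/\|D^{-1}w\|$ converges. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Write either the levels $(\Y_0,\dots,\Y_T)$ or their differences as
$\mathcal L_\theta\xi$. Here $\mathcal L_\theta$ is a fixed matrix times
$(I-B\otimes G)^{-1}$, and it has full row rank. We have
$I-B\otimes G_{\theta+D^{-1}u}=(I-F_u)(I-B\otimes G)$. Hence, when $\|F_u\|<1$,
\begin{equation}\label{shift}
\mathcal L_{\theta+D^{-1}u}=\mathcal L_\theta(I-F_u)^{-1}.
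\end{equation}
Put $\mathcal U=(\mathcal L_\theta\mathcal L_\theta^\top)^{-1/2}\mathcal L_\theta$. Then
$\mathcal U\mathcal U^\top=I$, and $\mathcal P=\mathcal U^\top\mathcal U$ is the
projection on the row space of $\mathcal L_\theta$.

The levels are linearly equivalent to $(\Y_0,\xi_1,\dots,\xi_T)$. For them,
$\mathcal P=\Pi+\bar\Pi+\Pi_0$, where $\Pi_0$ projects on the row space of the matrix
$\mathcal L^0$ defined by $\Y_0=\mathcal L^0\xi$. Since
$\mathcal L^0(\mathcal L^0)^\top=\Gamma\succeq I$, \eqref{space} gives
\[
|\Pi_0F_j|_F\le|\mathcal L^0F_j|_F\le\sum_{l\ge0}(l+1)|H_jG^l|_F\le CT^{-1/2}.
\]
The differences determine $\Pi\xi$ and are determined by the levels. Their projection
thus lies between $\Pi$ and $\Pi+\bar\Pi+\Pi_0$. In both cases, by Lemma \ref{lem:M},
\begin{equation}\label{proj}
|(\mathcal P-\Pi)F_j|_F\le CT^{-1/2},\qquad|\mathcal UF_j|_F\le C.
\end{equation}

By \eqref{shift}, the Fisher information for $u_j$ in the levels is
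$\frac12|\mathcal U(F_j+F_j^\top)\mathcal U^\top|_F^2$. This is at most $C$ whenever
$|\alpha|+|\beta|\le r$. The $L^1$ distance between two densities is at most the
integral of the square root of the information along a segment joining them. So, for
small $c$, the laws at $\theta=0$ and at the point obtained by adding $2c/D_{jj}$ to
its $j$th coordinate are within total variation $1/2$. The two error probabilities
then sum to at least $1/2$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:eff}.}
The condition is $\kappa\to0$, which implies $\nu\to\infty$. We use $\mathcal U$ and
$\mathcal P$ for the differences. Add the local parameter $u_3=\sqrt{NT}\log\sigma'$
and put $F_3=I/\sqrt{NT}$. For $j\le3$ we have $\|F_j\|\le C\kappa$ and
$|\mathcal UF_j|_F\le C$. Let $z$ be the vector of differences multiplied by
$(\mathcal L_\theta\mathcal L_\theta^\top)^{-1/2}$. Under $u$, with
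$F_u=u_1F_1+u_2F_2$, its covariance is
\[
\Sigma(u)=\mathcal Ue^{2u_3F_3}(I-F_u)^{-1}(I-F_u^\top)^{-1}\mathcal U^\top
=I+\sum_{j=1}^3u_jK_j+\mathcal R(u),\qquad
K_j=\mathcal U(F_j+F_j^\top)\mathcal U^\top.
\]
Every nonconstant term of the power series begins with some $\mathcal UF_j$ or ends
with its transpose. Hence $|K_j|_F\le C$, $\|K_j\|\le C\kappa$, and
$|\mathcal R(u)|_F=O(\kappa)$ uniformly on bounded subsets of $\mathbb C^3$. The
log-likelihood ratio is
\begin{align*}
\Lambda(u)&=\tfrac12\{z^\top(I-\Sigma^{-1})z-\tr(I-\Sigma^{-1})\}
-\tfrac12\tr(\log\Sigma+\Sigma^{-1}-I)\\
&=u^\top S^*-\tfrac12u^\top\mathcal Ju+\varrho(u),
\end{align*}
where $S_j^*=\frac12(z^\top K_jz-\tr K_j)$ and $\mathcal J_{jk}=\frac12\tr(K_jK_k)$ is
the Fisher information. Expanding in $\Sigma-I$ and using \eqref{var}, we find that
$E|\varrho(u)|=O(\kappa)$ uniformly on bounded subsets of $\mathbb C^3$. The function
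$\varrho$ is holomorphic there. By Cauchy's integral formula, it and its first two
derivatives tend to zero in probability, uniformly on bounded sets. Pass to a
subsequence along which $\mathcal J\to\mathcal J_\infty$. Since $\|K_j\|\to0$,
diagonalization and Lyapunov's theorem give $S^*\Rightarrow N(0,\mathcal J_\infty)$.

Suppose that $\mathcal J_\infty u=0$ for some $u\ne0$. Then $\Lambda(su)\to_p0$ for
each $s$. The laws at $0$ and $su$ therefore merge in total variation, and they still
do so if $s\to\infty$ slowly enough. But Theorem \ref{thm:main}(i), with $r$ replaced
by $(1+r)/2$, estimates the local parameter with error $O_p(1)$ under both sequences.
This is a contradiction, so $\mathcal J_\infty$ is nonsingular.

In local coordinates, the Newton step starts at an $O_p(1)$ point. It therefore ends at
$\mathcal J^{-1}S^*+o_p(1)$, which proves (i). Le Cam's third lemma, applied along
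convergent sequences of local parameters, gives the equality in (ii).

For the inequality we use the local asymptotic minimax theorem (van der Vaart and
Wellner, 1996, Theorem 3.11.5). It states that, under the above expansion of
$\Lambda$, the local minimax risk for a linear function of $u$ and a loss of the given
type is at least the expected loss under $N(0,\mathcal J_\infty^{-1})$. This proves
(ii) for estimators, possibly randomized, that use only the differences. The risk is
monotone in $K$, so a diagonal argument justifies the passage to a subsequence.

For a general estimator, give the mean $(I-G_{\theta'})^{-1}\mathbf f'$ the prior
$N(0,s^2I)$. The joint law of $\Y_0$ and the differences is then within total variation
$\sigma'(\tr\Gamma')^{1/2}/s$ of the product of $N(0,s^2I)$ and the law of the
differences. Here $\Gamma'$ is $\Gamma$ evaluated at $\theta'$. We may choose $s$ so
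large that this tends to zero uniformly on $\mathcal B_K$. Up to $o(1)$, the maximal
risk over $\mathbf f'$ is thus at least the risk of a randomized estimator that uses
only the differences. This proves (ii).

Now let $T\to\infty$ and $j,k\le2$. Since $M_j\xi$ is a linear function of the
differences, $M_j\mathcal P=M_j$. By \eqref{proj},
$|\mathcal PF_j\mathcal P-M_j|_F\to0$. Lemma \ref{lem:M} then gives $S_j^*=S_j+o_p(1)$,
$\mathcal J_{jk}=\tr(M_j^\top M_k)+o(1)$ and
$\mathcal J_{j3}=2\tr(M_j)/\sqrt{NT}+o(1)\to0$. Comparison with \eqref{lin} and
\eqref{largeT} proves (iii). \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{prop:iv}.}
Here $\Y_t=\one+\xi_t$, $W$ is symmetric and $W\one=\one$. The variables
$\zeta_1=\one^\top(\xi_{T-1}-\xi_0)$ and $\zeta_2=\one^\top(\xi_T-\xi_1)$ are
independent $N(0,2N)$ for $T\ge3$. By telescoping and \eqref{var}, the estimating
equations are
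\[
\begin{pmatrix}-m+O_p(\sqrt m)&\zeta_1+O_p(\sqrt\nu)\\
\zeta_1+O_p(\sqrt\nu)&\zeta_1+O_p(\nu)\end{pmatrix}\hat\theta_{\rm IV}
=\begin{pmatrix}O_p(\sqrt m)\\ \zeta_2+O_p(\sqrt\nu)\end{pmatrix}.
\]
Eliminating the first coordinate gives
$\hat\beta_{\rm IV}=\{\zeta_2+o_p(\sqrt N)\}/\{\zeta_1+o_p(\sqrt N)\}$. \hfill$\Box$

\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:graph}
For every simple undirected graph and all $k\ge1$, $l\ge0$,
\[
|W^k|_F^2\le h,\qquad\|W^l\dg(W^k)\|^2\le h,\qquad\|W^k\|^2\le\sqrt h\,\|W\|.
\]
\end{lemma}
\begin{proof}
Discard the isolated nodes and let $D_A=\diag(n_i)$. The matrix
$D_A^{1/2}WD_A^{-1/2}$ is symmetric with norm one, and $\|D_A^{-1/2}\one\|^2=h$. Hence,
for every vector $y$,
\begin{equation}\label{rev}
\one^\top W^ly\le\sqrt h\,\|D_A^{1/2}y\|,\qquad\text{and in particular}\qquad
\one^\top W^lD_A^{-1}\one\le h.
\end{equation}
Write $x^2$ for the entrywise square. Jensen's inequality gives
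$(W^lx)^2\le W^lx^2$ entrywise. Applying this to the columns of $W$ and summing, we get
$\sum_j(W^k)_{ij}^2\le(W^{k-1}D_A^{-1}\one)_i$. Summing over $i$ proves the first
bound. It also follows that $\dg(W^k)^2\le W^{k-1}D_A^{-1}\one$, so
$\|W^l\dg(W^k)\|^2\le\one^\top W^{l+k-1}D_A^{-1}\one\le h$.

For the last bound let $\|x\|=1$ and $y=(Wx)^2$. Then $n_iy_i\le1$, so
$\|D_A^{1/2}y\|^2\le\sum_iy_i\le\|W\|^2$. Now use $\|W^kx\|^2\le\one^\top W^{k-1}y$ and
\eqref{rev}.
\end{proof}

\begin{lemma}\label{lem:M}
For $j,k\in\{1,2\}$ the following hold.
\begin{itemize}
\item[(a)] $|M_j|_F\le C$, $\|F_j\|\le C\kappa$ and $|\bar\Pi F_j|_F\le CT^{-1/2}$.
\item[(b)] Each of $\sqrt m|c_j|$, $\|g_j\|$, $|\tr(M_jM_k)|$ and
$|\tr(M_j^\top M_k)-T\tr(H_j\Gamma H_k^\top)|$ is at most $C/T$.
\item[(c)] The absolute row sums of $R_j$, and the norms $|R_jR_k|_F$ and
$\|R_jg_k\|$, are at most $C\nu^{-1/2}$.
\item[(d)] $|M_j(\vartheta)-M_j(\theta)|_F\le C\|\vartheta-\theta\|$ if
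$|\vartheta_1|+|\vartheta_2|\le\bar r:=(1+r)/2$.
\end{itemize}
\end{lemma}
\begin{proof}
The matrix $G^l$ is a polynomial in $W$ whose coefficients have absolute sum at most
$r^l$. So $H_jG^l$ has absolute row sums at most $r^l\nu^{-1/2}$. Lemma
\ref{lem:graph} and $h\le N$ give
\begin{equation}\label{space}
\begin{gathered}
|H_jG^l|_F\le r^lT^{-1/2},\qquad\|H_jG^l\|\le r^l\kappa,\qquad
|H_jH_kG^l|_F\le r^l(T\nu)^{-1/2},\\
\|H_jG^l\dg(H_kG^{l'})\|\le r^{l+l'}(T\nu)^{-1/2}.
\end{gathered}
\end{equation}
For $k=1$ the last bound follows instead from the row sums, by bounding each entry.

The time factor $B_l=PB^{l+1}$ has $\|B_l\|\le1$, $|B_l|_F\le\sqrt T$ and absolute row
sums at most $2$. Its diagonal entries are $0$ or $-1/T$, so
$\|\dg(B_l)\|\le T^{-1/2}$. Moreover $|\tr(B_lB_{l'})|\le3$, because $P+\bar P$ is
diagonal, $B$ is strictly triangular and $\bar P$ is a rank one projection. Also
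$|\bar PB^{l+1}|_F\le1$.

Summing $M_j=\sum_lB_l\otimes H_jG^l$ term by term, and likewise $F_j$, gives (a) and
$\|\dg(M_j)\|+|\tr(M_jM_k)|\le C/T$. It also gives (c) with $M$ and $\dg(M)$ in place
of $R$ and $g$. Next, $|\tr M_j|\le\sqrt{NT}\|\dg(M_j)\|$ yields the bounds on $c_j$
and $g_j$. The last bound in (b) follows from (a), since
$\tr\{F_j^\top(\Pi+\bar\Pi)F_k\}=T\tr(H_j\Gamma H_k^\top)$.

Adding $c_j\Pi$ preserves (c), because $m\ge\nu/2$, $\|c_j\Pi\|\le Cm^{-1/2}$,
$|c_j\Pi|_F\le C$ and $\|M_j\dg(c_k\Pi)\|\le C\sqrt{NT}\,\nu^{-1/2}|c_k|$. For (d),
note that the coefficients of $G_\vartheta^l-G^l$ have absolute sum at most
$Cl\bar r^{\,l-1}\|\vartheta-\theta\|$, and argue as for (a).
\end{proof}

\begin{lemma}\label{lem:scalar}
For $T\ge2$, $|a|\le1$ and $|\rho|\le r$, put $d=a-\rho$ and
\[
q(a,\rho)=1+\frac{2db(\rho)+d^2v(\rho)}{T-1},\qquad
\Phi(a,\rho)=\frac{T-1}2\log q(a,\rho)-\phi(a)+\phi(\rho).
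\]
Then $c\le q\le C$ and $\Phi\ge cTd^2$. In particular,
$\partial_a^2\Phi(\rho,\rho)=\{v-2b^2/(T-1)-b'\}(\rho)\ge2cT$.
\end{lemma}
\begin{proof}
First let $T$ be large. Then $v(\rho)/(T-1)\in[1/2,C]$ and $|b(\rho)|\le C$. This gives
the bounds on $q$, and
\[
\log q\ge\log\Big\{1+\frac{2db(\rho)}{T-1}\Big\}+cd^2
\ge\frac{2db(\rho)}{T-1}+(c-CT^{-2})d^2.
\]
We have $|\phi|\le1+\log T$ on $[-1,1]$ and $|\phi''|\le C$ on $[-\bar r,\bar r]$.
Hence $|\phi(a)-\phi(\rho)-db(\rho)|\le Cd^2\log T$, and the claim holds for all $T$
beyond some $T_0(r)$.

Now fix $T$. We have $(T-1)q=|P-dL(\rho)|_F^2$, which is positive because column $T$ of
$L(\rho)$ vanishes. By compactness, it suffices to show that $\Phi>0$ for $a\ne\rho$
and that $\partial_a^2\Phi(\rho,\rho)>0$. From \eqref{bv},
$(T-1)q=2a\{b(\rho)+dv(\rho)\}+(1-a^2)v(\rho)$. Using this and \eqref{bv} at $a$, we
get for $|a|<1$
\[
q\,\partial_a\Phi=b(\rho)+dv(\rho)-b(a)q
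=\frac{(1-a^2)v(a)v(\rho)}{T-1}\{\mathcal N(a)-\mathcal N(\rho)\},\qquad
\mathcal N(x)=x-\frac{b(x)}{v(x)}.
\]
It remains to prove that $\mathcal N'>0$ on $(-1,1)$.

Let $s_k=1+x+\dots+x^{k-1}$, so that $0<s_k\le k$, and let
$p_T=\sum_{k=1}^{T-1}(T-k)s_k$. Then $v=2p_T/\{T(1+x)\}$ and $(1-x)b=1-s_T/T$. These
identities and \eqref{bv} give $1-\mathcal N=(T^2-s_T)/(2p_T)$. So we need
\begin{equation}\label{mono}
p_T'(T^2-s_T)+p_Ts_T'>0.
\end{equation}
The generating functions are $\sum_ks_kz^k=z/\{(1-z)(1-xz)\}$ and
$\sum_Tp_Tz^T=z^2/\{(1-z)^3(1-xz)\}$. Differentiating the second in $x$ gives
\[
p_T'=\sum_{j,k\ge1,\ j+k\le T-1}s_js_k\ge0.
\]
Also $s_T'=(s_T-Tx^{T-1})/(1-x)$ is positive unless $x<0$ and $T$ is odd. In that
remaining case $s_T'\ge-T/2$, all $s_k\le1$, $s_1=1$, and $s_k\ge1/2$ for odd $k$. Thus
$p_T\le T(T-1)/2$ and $p_T'\ge\sum_{k=1}^{T-2}s_k\ge(T+1)/4$. The left side of
\eqref{mono} is then at least $\{(T+1)(T^2-1)-T^2(T-1)\}/4>0$.
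\end{proof}

\begin{lemma}\label{lem:K}
Under the conditions of Theorem \ref{thm:main}, uniformly in $u$,
\[
\|M_u\xi\|^2=\sum_id_i^2v(\rho_i)+\|M_u^o\xi\|^2+o_p(1)\|u\|^2.
\]
Moreover, $1/\inf_{\|u\|=1}\mathcal K(u)=O_p(1)$.
\end{lemma}
\begin{proof}
We have $\|M_j^d\|\le C\nu^{-1/2}$, $\tr\{(M_j^d)^\top M_k^o\}=0$ and
$|M_j^d|_F^2+|M_j^o|_F^2=|M_j|_F^2\le C$. The first claim follows from \eqref{var}.

The matrix of $\mathcal K$ is $\diag(1,0)$ plus a positive semidefinite matrix. Its
determinant is therefore at least $\tau+\|M_2^o\xi\|^2$, and its trace is $O_p(1)$. It
suffices to bound $\tau+\|M_2^o\xi\|^2$ away from zero in probability.

For $1\le s<T$, the time blocks $(s+1,s)$ and $(s,s)$ of $M_2$ differ by $H_2$, and
$|H_2|_F^2=1/T$. Hence $1/4\le|M_2|_F^2\le C\tau+|M_2^o|_F^2$. So either $\tau\ge c$,
and we are done, or $|M_2^o|_F^2\ge1/8$. In the latter case, if $T\to\infty$, then
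$\|M_2^o\|\le CT^{-1/2}$ and \eqref{var} gives
$\|M_2^o\xi\|^2=|M_2^o|_F^2+o_p(1)$.

Otherwise the error law has no atoms. We claim that
$\psi(\delta):=\sup_{\|y\|=1}\Pr(|y^\top\xi|\le\delta)\to0$ as $\delta\to0$. If all
entries of $y$ are at most $\sqrt\delta$ in modulus, the Berry--Esseen theorem bounds
the probability by $C\sqrt\delta$. If some entry is larger, conditioning on the other
errors bounds it by $\sup_x\Pr(|\xi_{1,1}-x|\le\sqrt\delta)$. This proves the claim. By
the singular value decomposition,
$\|M_2^o\xi\|^2/|M_2^o|_F^2=\sum_k\pi_k(y_k^\top\xi)^2$ for unit vectors $y_k$ and
weights $\pi_k\ge0$ summing to one. By Markov's inequality,
\[
\Pr\Big\{\sum_k\pi_k(y_k^\top\xi)^2\le\frac{\delta^2}2\Big\}
\le\Pr\Big\{\sum_k\pi_k1(|y_k^\top\xi|\le\delta)\ge\frac12\Big\}\le2\psi(\delta).
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\xi=(\xi_p)$ be i.i.d.\ as in Assumption \ref{as:model}. Let $R_1,R_2$ be
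sequences of matrices with finitely many nonzero rows, and put $g_j=\dg(R_j)$. Suppose
that the largest row norm of each $R_j$ tends to zero, and that for all $j,k$
\[
|R_j|_F=O(1),\qquad|R_jR_k|_F\to0,\qquad\|R_jg_k\|\to0.
\]
Put $S_j=\xi^\top R_j\xi-\tr R_j$. Let $Z$ list all the quantities
$(R_j\xi)^\top R_k\xi$, $g_j^\top R_k\xi$, $\tr(R_jR_k)$ and $g_j^\top g_k$. Define
\begin{gather*}
V^0_{jk}=(R_j\xi)^\top R_k\xi+\tr(R_jR_k),\\
V_{jk}=V^0_{jk}+\mu_3(g_j^\top R_k\xi+g_k^\top R_j\xi)+(\mu_4-3)g_j^\top g_k.
\end{gather*}
Then $(S,Z)$ is tight. In every subsequential limit, $S$ is $N(0,V)$ given $Z$, and
$V\succeq\lambda_0V^0/2$. Here $\lambda_0$ is the smallest eigenvalue of the covariance
matrix of $(\xi_p,\xi_p^2)$.
\end{lemma}
\begin{proof}
By \eqref{var}, $(S,Z)$ is bounded in $L^2$. Let $\tilde R_j$ be $R_j$ with its
diagonal deleted. The entries of $g_j$ tend to zero uniformly, so the $\tilde R_j$
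satisfy the same hypotheses with the same vectors $g_k$. Let $\tilde Z$ list the
variables $(\tilde R_j\xi)^\top\tilde R_k\xi$ and $g_j^\top\tilde R_k\xi$. By
\eqref{var},
\[
(R_j\xi)^\top R_k\xi=(\tilde R_j\xi)^\top\tilde R_k\xi+g_j^\top g_k+o_p(1),\qquad
g_j^\top R_k\xi=g_j^\top\tilde R_k\xi+o_p(1).
\]
Thus $Z$ and $\tilde Z$ generate the same $\sigma$-field in the limit.

Fix $u\in\R^2$. Put $R=\tilde R_u$, $g=g_u$, $x=R\xi$ and $y=R^\top\xi$. Let $\chi(t)$
be either $t^2-1$ or $\gamma t$ with $\gamma\in\R$, and put
$\chi_1=E\xi_p\chi(\xi_p)$ and $\chi_2=E\chi(\xi_p)^2$. Define
\[
\eta_p=\xi_px_p+g_p\chi(\xi_p),\quad S_\chi=\sum_p\eta_p,\quad
V_\chi=\|x\|^2+\tr R^2+2\chi_1g^\top x+\chi_2\|g\|^2,\quad U=(S_\chi,\tilde Z).
\]
We claim that, for every bounded $\Psi$ with two bounded continuous derivatives,
\begin{equation}\label{stein}
E\{S_\chi\Psi(U)\}-E\{V_\chi\partial_1\Psi(U)\}\to0.
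\end{equation}

Replacing each $\xi_p$ by a truncated and standardized version $\xi_p'$ changes $U$ and
$V_\chi$ by $O(\|\xi_p-\xi_p'\|_4)$ in $L^2$, uniformly along the sequence. To prove
\eqref{stein} we may thus assume that $\xi_p$ is bounded. The $L^3$ and $L^2$ norms of
linear forms in $\xi$ are then comparable.

Let $E_p$ integrate over $\xi_p$ only, and put $\zeta_p=U-E_pU$. The first coordinate
of $\zeta_p$ is $\eta_p+\xi_py_p$. A coordinate $\xi^\top K\xi$ of $\tilde Z$, with
$2K=\tilde R_j^\top\tilde R_k+\tilde R_k^\top\tilde R_j$, contributes
$2\xi_p\sum_{p'\ne p}K_{pp'}\xi_{p'}+K_{pp}(\xi_p^2-1)$. A coordinate
$g_j^\top\tilde R_k\xi$ contributes $\xi_p(\tilde R_k^\top g_j)_p$. Hence
$\sum_p\|\zeta_p\|_3^2=O(1)$, while $\max_p\|\eta_p\|_3\to0$. Since $E_p\eta_p=0$,
Taylor's formula gives
\begin{align*}
E\{\eta_p\Psi(U)\}
&=E\{E_p(\eta_p\zeta_p)^\top\nabla\Psi(E_pU)\}+O(\|\eta_p\|_3\|\zeta_p\|_3^2)\\
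&=E\{E_p(\eta_p\zeta_p)^\top\nabla\Psi(U)\}+O(\|\eta_p\|_3\|\zeta_p\|_3^2).
\end{align*}
The remainders sum to $o(1)$. It remains to show that
$\sum_pE_p(\eta_p\zeta_p)-(V_\chi,0,\dots,0)\to0$ in $L^1$.

Put $w=x+\chi_1g$. Then $E_p(\eta_p\xi_p)=w_p$, and $E\|\tilde R_jw\|^2\to0$ by
hypothesis. The first coordinate of the sum is
\[
\|x\|^2+2\chi_1g^\top x+\chi_2\|g\|^2+w^\top y.
\]
Here $w^\top y=\xi^\top R^2\xi+\chi_1\xi^\top Rg$ differs from $\tr R^2$ by $o(1)$ in
$L^2$. A quadratic coordinate of the sum equals
\[
2w^\top K\xi=(\tilde R_jw)^\top\tilde R_k\xi+(\tilde R_kw)^\top\tilde R_j\xi
\]
plus a term with $L^1$ norm $O(\sum_p|K_{pp}|\,\|\eta_p\|_2)$. Both tend to zero in
$L^1$, since $\sum_p|K_{pp}|\le|\tilde R_j|_F|\tilde R_k|_F$. A linear coordinate
equals $g_j^\top\tilde R_kw$, which also tends to zero. This proves \eqref{stein}.

By uniform integrability, \eqref{stein} becomes an identity in any subsequential limit
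of $U$. Take $\Psi=e^{\mathrm isS_\chi}\Psi_0(\tilde Z)$ with $\Psi_0$ smooth and
compactly supported. The conditional characteristic function $\varphi$ of $S_\chi$ given
$\tilde Z$ then satisfies $\varphi'(s)=-sV_\chi\varphi(s)$ almost surely. This holds
first for rational $s$, and then for all $s$ by continuity. Hence
$\varphi(s)=\exp(-s^2V_\chi/2)$, and in particular $V_\chi\ge0$.

For $\chi(t)=t^2-1$ we have $S_\chi=u^\top S$ and, in the limit, $V_\chi=u^\top Vu$.
This proves conditional normality. The choices $\chi(t)=\gamma t$ with rational
$\gamma$ show that the limit of
\[
\Xi=\begin{pmatrix}\|x\|^2+\tr R^2&g^\top x\\ g^\top x&\|g\|^2\end{pmatrix}
\]
is positive semidefinite. Let $\Sigma_\xi$ be the covariance matrix of
$(\xi_p,\xi_p^2)$. In the limit,
$u^\top Vu=\tr(\Sigma_\xi\Xi)\ge\lambda_0\tr\Xi$ and
$u^\top V^0u=\Xi_{11}+2\Xi_{22}\le2\tr\Xi$.
\end{proof}

\begin{lemma}\label{lem:mom}
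Under Assumption \ref{as:model}, if $m\to\infty$, $\hat\theta-\theta\to_p0$ and
$\hat\sigma\to_p1$, then $\hat\mu_3\to_p\mu_3$ and $\hat\mu_4\to_p\mu_4$.
\end{lemma}
\begin{proof}
Each entry of $\Delta\Y_t$ and $W\Delta\Y_t$ is a linear form in $\xi$ whose
coefficients have absolute sum at most $2/(1-r)$. Its fourth moment is thus bounded.
Therefore $m^{-1}\sum_{i,t}(\Delta\hat e_{i,t}-\Delta\xi_{i,t})^4\to_p0$. By H\"older's
inequality we may replace $\Delta\hat e_{i,t}$ by $\Delta\xi_{i,t}$ and $\hat\sigma$ by
$1$.

Put $z_{i,t}=(\Delta\xi_{i,t})^2-2$. Apply the law of large numbers separately to odd
and even $t$. The averages of $(\Delta\xi_{i,t})^4$ and $\xi_{i,t-1}z_{i,t}$ then
converge to $2\mu_4+6$ and $\mu_3$. The remainder
$y_{i,t}=\Delta Y_{i,t-1}-\xi_{i,t-1}$ depends only on errors up to time $t-2$, and
\[
y_{i,t}z_{i,t}=y_{i,t}(\xi_{i,t}^2-1-2\xi_{i,t}\xi_{i,t-1})+y_{i,t}(\xi_{i,t-1}^2-1).
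\]
Each of the two terms forms an orthogonal array in $(i,t)$ with bounded second moments.
Their averages are $O_p(m^{-1/2})$.
\end{proof}

\end{document}
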